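\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\LADV}{\mathrm{LADV}}
\newcommand{\ALCV}{\mathrm{ALCV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Average Dissatisfaction in Cooperative Games with Truncated Submodular Profit Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{least average dissatisfaction value} (LADV) of a cooperative game is the smallest mean shortfall that an allocation can leave over all coalitions. It was introduced, together with an additive approximation algorithm, for games whose profit is a monotone submodular function $\sigma$ truncated at a threshold. We ask when it can be approximated multiplicatively, and when it reflects worst-case stability.

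Fix $\theta,\tau\in(0,1]$. Consider $n$-player games, given by a value oracle, whose threshold is at most $\theta\sigma(V)$ and in which each single player is worth at most $\tau\sigma(V)$. If $2\theta+\tau\le1$, then LADV has an FPRAS. Otherwise it is NP-hard to approximate within $2^{cn}$ for some $c>0$. Finding a good allocation has a different boundary. It is NP-hard within $2^{cn}$ if some integer $l\ge1$ satisfies $\theta>\frac{l}{2l+1}$ and $\theta+\tau>\frac{l+1}{2l+1}$. In all other cases, $O(n)$ queries give an allocation within a polynomial factor. Finally, LADV is at least a constant multiple of the absolute least-core value exactly when $2\theta+\tau\le1$. We determine the best constant up to an absolute factor, and asymptotically as $\tau\to0$.
\end{abstract}

\section{Introduction}
Influencers in a social network can sell their joint reach to advertisers. Their audiences overlap, so the reach $\sigma(S)$ of a group $S$ is submodular \cite{KKT}, and an advertiser pays only if the reach meets a threshold $\eta$. Chen, Shan, Sun and Zhang \cite{CSSZ} modeled this as a cooperative game with a \emph{truncated submodular} profit function. They showed that its core is nonempty only if some player has a veto or $\sigma$ is additive. For all other games one needs a measure of instability. Besides the classical least-core values, they proposed a new one, which averages dissatisfaction over all coalitions.

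Suppose that the group learns that its least average dissatisfaction is tiny. This may mean that no subgroup has much reason to leave. It may also mean that the subgroups with a strong reason to leave are rare. In both cases an estimate with additive error says little, since every answer close to zero is acceptable. We determine when a small average implies a small worst case, and when the average can be approximated in relative terms.

\medskip\noindent\textbf{Solution Concepts in Cooperative Games.}
A game consists of players $V=\{1,\dots,n\}$ and a profit function $f:2^V\to\mathbb R_{\ge0}$. An \emph{allocation} is a vector $x\ge0$ with $x(V)=f(V)$, where $x(S)=\sum_{i\in S}x_i$. The \emph{dissatisfaction} of a coalition $S$ is $dv(S,x)=(f(S)-x(S))^+$. The \emph{core} consists of the allocations that leave no coalition dissatisfied.

\begin{definition}[\cite{MPS,CSSZ}]
The \emph{absolute least-core value} is $\ALCV=\min_x\max_S dv(S,x)$, where $x$ ranges over all allocations.
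\end{definition}

\begin{definition}[\cite{CSSZ}]
Let $L(x)=2^{-n}\sum_{S\subseteq V}dv(S,x)$. The \emph{least average dissatisfaction value} is $\LADV=\min_x L(x)$.
\end{definition}

Both values vanish exactly when the core is nonempty, and $\LADV\le\ALCV$. We ask three questions. (a) When can $\LADV$ be approximated multiplicatively? (b) When can one find an allocation $x$ with $L(x)$ comparable to $\LADV$? (c) How much smaller than $\ALCV$ can $\LADV$ be?

\medskip\noindent\textbf{Contributions.}
We answer these questions in terms of two parameters. The threshold is at most $\theta\sigma(V)$, and each single player is worth at most $\tau\sigma(V)$. Our algorithms use a value oracle for $\sigma$. Our hardness results hold for explicitly given influence games. Consider the condition
\begin{equation}\label{eq:star}
\theta>\frac{l}{2l+1}\quad\text{and}\quad\theta+\tau>\frac{l+1}{2l+1}\qquad\text{for some integer } l\ge1,
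\end{equation}
which implies $2\theta+\tau>1$. For fixed $\theta$ and $\tau$ there are three regimes.

\begin{center}\small
\begin{tabular}{l|c|c|c}
 & value & allocation & $\inf\LADV/\ALCV$\\\hline
$2\theta+\tau\le1$ & FPRAS & factor $1+\varepsilon$ & positive\\
$2\theta+\tau>1$, (\ref{eq:star}) fails & NP-hard within $2^{cn}$ & factor $O(n^4)$ & $0$\\
(\ref{eq:star}) holds & NP-hard within $2^{cn}$ & NP-hard within $2^{cn}$ & $0$
\end{tabular}
\end{center}

In the middle regime a deterministic algorithm finds a good allocation with $O(n)$ queries, although the quality of that allocation cannot be estimated efficiently unless P=NP. If the players are unrestricted ($\tau=1$), the allocation problem becomes hard exactly when $\theta$ passes $1/3$. For $\theta\le1/3$ we also show that $\LADV$ is, up to polynomial factors, the product of a measure of non-additivity and a measure of distance from having a veto player. This is a quantitative form of the core characterization in \cite{CSSZ}.

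In the first regime, the infimum of $\LADV/\ALCV$ has order $\min\{1,(1-2\theta)/\sqrt\tau\}$, independently of the number of players. Theorem~\ref{thm:ratio} gives its exact asymptotics as $\tau\to0$, uniformly in $\theta$. It tends to $1/2$ for every fixed $\theta<1/2$. On the boundary $2\theta+\tau=1$ it is $(\frac12+o(1))\sqrt{\tau/\pi}$.

\medskip\noindent\textbf{Related Work.}
The closest work is \cite{CSSZ}, where stochastic gradient descent approximates $\LADV$ with additive error. We know of no earlier multiplicative guarantee or inapproximability result for $\LADV$. Schulz and Uhan \cite{SU} approximate the least-core value of untruncated submodular profit games. Sampling methods for the core and least core \cite{BSV,YP,Gemp} control the fraction of violated constraints or an additive error.

Our analysis needs lower bounds on the probability that a random signed sum is near zero. Such bounds are known as reverse Littlewood--Offord inequalities \cite{Beck,HJNS}. We obtain the one we need up to a constant from a lemma of Keller and Klein \cite{KK}. For the sharp constant we use chains in the Boolean cube, in the tradition of Erd\H{o}s \cite{Erdos}. We also use the junta theorem of Feldman and Vondr\'ak \cite{FV}. Our reductions start from the known hardness of counting independent sets \cite{LV}.

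\section{Model and Problems}
\subsection{Truncated Submodular Profit Games}
Let $\sigma$ be monotone and submodular, with $\sigma(\emptyset)=0<\sigma(V)$, and let $0\le\eta\le\sigma(V)$. A coalition $S$ is \emph{successful} if $\sigma(S)\ge\eta$. Its profit $f(S)$ is $\sigma(S)$ if it is successful and $0$ otherwise. We write $\sigma(i)$ for $\sigma(\{i\})$ and $\bar S$ for $V\setminus S$.

\begin{definition}
For $\theta,\tau\in(0,1]$, the class $\G(\theta,\tau)$ consists of the games with $\eta\le\theta\sigma(V)$ and $\sigma(i)\le\tau\sigma(V)$ for every $i$.
\end{definition}

In an \emph{influence game} \cite{CSSZ}, $\sigma(S)$ is the expected number of targets that $S$ activates under the independent cascade model. We only need two-layer networks in which every edge has probability $1$. Then $\sigma(S)$ is the number of targets reached by a member of $S$, and it can be evaluated in polynomial time. Except in the hardness constructions, we scale $\sigma(V)$ to $1$.

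\subsection{Computational Problems}
An algorithm approximates the \emph{value} within $K$ if it outputs a number in $[\LADV/K,\,K\cdot\LADV]$. It approximates the \emph{allocation} within $K$ if it outputs an allocation $x$ with $L(x)\le K\cdot\LADV$. For question (c) we study
\[
\rho(\theta,\tau)=\inf\{\LADV/\ALCV:\ \text{games in }\G(\theta,\tau)\text{ with empty core}\}.
\]

\subsection{Splits}
A coalition $S$ is a \emph{split} if both $S$ and $\bar S$ are successful. Let $\mu$ be the fraction of coalitions that are splits. The \emph{overlap} of the game is $\Delta=\sum_i\sigma(i)-\sigma(V)$. It is zero exactly when $\sigma$ is additive.

\begin{lemma}\label{lem:split}
Every allocation $x$ satisfies $\mu\sum_i(\sigma(i)-x_i)^+\le4nL(x)$. In particular, $\LADV\ge\mu\Delta/(4n)$.
\end{lemma}
\begin{proof}
Fix $i$ and a split $S$ with $i\notin S$. The coalitions $S\cup\{i\}$ and $\bar S$ are successful, their union is $V$, and their intersection is $\{i\}$. The function $\sigma-x$ is submodular and vanishes at $V$, so
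\[
\sigma(i)-x_i\le dv(S\cup\{i\},x)+dv(\bar S,x).
\]
Half of all splits avoid $i$. Summing over them gives $\frac\mu2(\sigma(i)-x_i)^+\le2L(x)$. Now sum over $i$, and note that $\sum_i(\sigma(i)-x_i)=\Delta$.
\end{proof}

We find splits with the greedy allocation $b_i=\sigma(\{1,\dots,i\})-\sigma(\{1,\dots,i-1\})$. By submodularity, $0\le b_i\le\sigma(i)$ and
\begin{equation}\label{eq:greedy}
b(S)\le\sigma(S)\le b(S)+\Delta\qquad\text{for all }S.
\end{equation}
For a game in $\G(\theta,\tau)$ with $\theta<1/2$, put
\[
\gamma=1-2\theta,\qquad X(S)=b(S)-b(\bar S),\qquad\T=\{S:|X(S)|\le\gamma\}.
\]
If $S\in\T$, then $b(S),b(\bar S)\ge\theta$, so $S$ is a split. Let $R$ be a uniformly random coalition. Then $X(R)=\sum_i\epsilon_ib_i$, where the $\epsilon_i$ are independent uniform signs.

\begin{lemma}\label{lem:ball}
For any numbers $b_1,\dots,b_n\in[0,\gamma]$ with Euclidean norm $v$,
\[
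\Pr\Big[\Big|\sum_i\epsilon_ib_i\Big|\le\gamma\Big]\ge\frac{\gamma}{14(\gamma+v)}\ge\frac1{28\sqrt n}.
\]
\end{lemma}
\begin{proof}
Call the sum $Y$ and the probability $p$. Keller and Klein \cite[Lemma 3.1]{KK} prove that $\Pr[Y\in(t-\gamma,t+\gamma]]\le5\Pr[Y\in(-\gamma,\gamma]]$ for all $t\ge0$. At most $v/\gamma+1/2$ such intervals cover $(\gamma,2v]$. By Chebyshev's inequality and symmetry, $3/4\le\Pr[|Y|\le2v]\le p\,(6+10v/\gamma)$. Finally, $v\le\gamma\sqrt n$.
\end{proof}

In particular, $\mu\ge1/(28\sqrt n)$ whenever $2\theta+\tau\le1$.

\section{Computing Least Average Dissatisfaction Value}\label{sec:value}
\subsection{Hardness of the Value}
\begin{theorem}\label{thm:valuehard}
If $2\theta+\tau>1$, there is $c>0$ such that approximating the value within $2^{cn}$ is NP-hard for influence games in $\G(\theta,\tau)$.
\end{theorem}
\begin{proof}[Sketch]
One large player belongs to all but an exponentially small fraction of the successful coalitions. Up to polynomial factors, $\LADV$ equals that fraction. The fraction encodes the number of independent sets of a graph. The full proof is in Appendix~\ref{app:value}.
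\end{proof}

\subsection{Approximating the Value}
On the other side of the boundary, the gradient method of \cite{CSSZ} achieves a relative error if it starts at $b$ and takes steps proportional to $\Delta$.

\begin{theorem}\label{thm:fpras}
Let $2\theta+\tau\le1$. Given a game in $\G(\theta,\tau)$ and $\varepsilon\in(0,1)$, a randomized algorithm approximates both the value and the allocation within $1+\varepsilon$, with probability at least $3/4$, in time polynomial in $n$ and $1/\varepsilon$.
\end{theorem}
\begin{proof}
If $\Delta=0$, output $b$ and the value $0$. Otherwise let $\Lambda=112n^2$. By Lemmas~\ref{lem:split} and~\ref{lem:ball} and subadditivity, every allocation $x$ satisfies
\begin{equation}\label{eq:range}
\max_Sdv(S,x)\le\sum_i(\sigma(i)-x_i)^+\le\Lambda L(x).
\end{equation}
Together with (\ref{eq:greedy}), this gives $\Delta/\Lambda\le\LADV\le\Delta$. It also shows that an optimal allocation $x^*$ satisfies
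\[
\|b-x^*\|_2\le\|b-x^*\|_1=2\sum_i(b_i-x_i^*)^+\le2\Lambda\Delta.
\]

Start at $x=b$. In each of $T$ steps, draw $R$. If $dv(R,x)>0$, add $\alpha\one_R$ to $x$ and project onto the set of allocations. This is projected stochastic subgradient descent on the convex function $L$, with subgradients of squared norm at most $n$. The standard analysis \cite[Chapter 14]{SB} shows that the average iterate $\hat x$ satisfies
\[
\E L(\hat x)-\LADV\le\frac{(2\Lambda\Delta)^2}{2\alpha T}+\frac{\alpha n}2.
\]
For $\alpha=\varepsilon\Delta/(40\Lambda n)$ and $T=\lceil6400\Lambda^4n/\varepsilon^2\rceil$, the right side is at most $\varepsilon\Delta/(40\Lambda)\le\varepsilon\LADV/40$. By Markov's inequality, $L(\hat x)\le(1+\varepsilon/4)\LADV$ with probability at least $9/10$.

By (\ref{eq:range}), the random variable $dv(R,\hat x)$ is at most $\Lambda$ times its mean. So $O(\Lambda/\varepsilon^2)$ fresh samples estimate $L(\hat x)$ within a factor $1\pm\varepsilon/4$, with probability at least $9/10$.
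\end{proof}

\section{Computing an Allocation}\label{sec:alloc}
\subsection{Hardness of the Allocation}
In the games of Theorem~\ref{thm:valuehard}, paying everything to the large player is nearly optimal. Hardness of the allocation problem comes from a committee of at least three large players.

\begin{theorem}\label{thm:allochard}
If (\ref{eq:star}) holds, there is $c>0$ such that approximating the allocation within $2^{cn}$ is NP-hard for influence games in $\G(\theta,\tau)$.
\end{theorem}
\begin{proof}[Sketch]
Condition (\ref{eq:star}) leaves room for a committee of $2l+1$ players such that the dissatisfaction comes mainly from coalitions containing a bare majority of it. A good allocation must balance the majorities that contain player $1$ against those that do not. The balance point reveals the number of independent sets of a graph. The full proof is in Appendix~\ref{app:alloc}.
\end{proof}

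\subsection{Approximating the Allocation}
We first treat thresholds up to $\sigma(V)/3$, with no restriction on the players. Let $i$ maximize $\sigma(i)$. Let $\nu$ be the fraction of coalitions that are successful and avoid $i$. Thus $\nu=0$ exactly when $i$ is a veto player.

\begin{theorem}\label{thm:third}
If $\eta\le\sigma(V)/3$, then
\[
\frac{\Delta\nu}{56n^{3/2}}\le\LADV\le n\Delta\nu.
\]
An allocation $x$ with $L(x)\le n\Delta\nu$ can be computed with $O(n)$ queries.
\end{theorem}
\begin{proof}
If $\sigma(i)\le1/3$, the game lies in $\G(1/3,1/3)$, so $\mu\ge1/(28\sqrt n)\ge\nu/(14\sqrt n)$. If $\sigma(i)>1/3$, every coalition containing $i$ is successful, so $\mu\ge\nu$. In both cases Lemma~\ref{lem:split} gives the lower bound.

For the upper bound, pay $x_j=\sigma(V)-\sigma(V\setminus\{j\})$ to each $j\ne i$, and give the rest to $i$. If $i\in S$, submodularity gives $x(\bar S)\le\sigma(V)-\sigma(S)$. So $x$ is an allocation, and no coalition containing $i$ is dissatisfied. For $j\ne i$, subadditivity gives $\sigma(j)-x_j\le\Delta$. So every other coalition has dissatisfaction at most $n\Delta$.
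\end{proof}

\begin{theorem}\label{thm:alloc}
If (\ref{eq:star}) fails, a deterministic polynomial-time algorithm with $O(n)$ queries approximates the allocation within $O(n^4)$ on $\G(\theta,\tau)$. The implied constant depends on $\theta$ and $\tau$.
\end{theorem}
\begin{proof}
Condition (\ref{eq:star}) holds whenever $\theta\ge1/2$. By Theorem~\ref{thm:third}, we may therefore assume $1/3<\theta<1/2$. For odd $k=2l+1$, the inequality $k\gamma<1$ is equivalent to $\theta>l/k$. Let $k_0\ge3$ be the largest odd integer with $k_0\gamma<1$. Since (\ref{eq:star}) fails, $\theta+\tau\le2/3$, and every odd $k=2l+1\le k_0$ satisfies
\begin{equation}\label{eq:easy}
\theta+\tau\le\frac{l+1}k,\qquad\tau<\frac1k,\qquad\xi_k:=1-\theta-(l+1)\tau>0.
\end{equation}
For $k=k_0$, the first inequality reads $2\tau\le\gamma+1/k_0$. Since $(k_0+2)\gamma\ge1$, it follows that
\begin{equation}\label{eq:tau}
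\tau\le(1+1/k_0)\gamma.
\end{equation}
Let $J=\{i:b_i>\gamma\}$ and $k=|J|$. Then $k\gamma<1$.

\emph{Case 1: $k$ is even.} Pair up the members of $J$. With probability $2^{-k/2}$, the random coalition $R$ separates every pair. Given this event, each pair contributes to $X(R)$ a random sign times a number that is at most $\tau-\gamma\le\gamma$. Lemma~\ref{lem:ball} gives $\mu=\Omega(n^{-1/2})$. We output $b$. By (\ref{eq:greedy}) and Lemma~\ref{lem:split}, $L(b)\le\Delta=O(n^{3/2})\LADV$.

\emph{Case 2: $k=2l+1$.} Write $\xi=\xi_k$. Call $S$ a \emph{minority} if $|S\cap J|\le l$. Let $\mathcal M$ consist of the successful minorities and the coalitions with $|S\cap J|=l$ and $b(S)>\theta-\xi/n$. We show that $\mathcal M$ is an $O(n^2\mu)$ fraction of all coalitions. Its members are of three kinds.

(i) Suppose $S$ is a minority with $b(S)\ge\theta$. Then either $S\in\T$ or $X(S)>\gamma$. In the latter case, toggle the membership of the players outside $J$, one at a time in a fixed order. Each step changes $X$ by at most $2\gamma$. The members of $J$ contribute at most $l\tau-(l+1)\gamma\le0$ to $X(S)$, by (\ref{eq:tau}). So the final value of $X$ is at most $-X(S)<-\gamma$, and some intermediate coalition lies in $\T$. That coalition and the number of steps determine $S$. Hence this kind forms a fraction at most $(n+1)\mu$.

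(ii) If $S$ is successful and $b(S)<\theta$, then $b(\bar S)>\theta$, so $S$ is a split.

(iii) If $|S\cap J|=l$ and $\theta-\xi/n<b(S)<\theta$, then the players outside $S\cup J$ have total weight more than $\xi$ under $b$. Adding the heaviest of them gives a coalition of kind (i). Hence this kind forms a fraction at most $n(n+1)\mu$.

Let $u$ be the allocation that divides the profit equally among $J$. We output
\[
x=(1-\lambda)b+\lambda u,\qquad\lambda=\min\{1,n\Delta/\xi\}.
\]
Consider $S$ with $h=|S\cap J|>l$, and obtain $S'$ by deleting $h-l$ members of $J$ from $S$. Suppose $S'\notin\mathcal M$. By (\ref{eq:easy}), $\theta+(h-l)\tau\le h/k=u(S)$. Therefore $\sigma(S)\le u(S)$ and $b(S)\le u(S)-\xi/n$. If $\lambda=1$, the first inequality gives $x(S)\ge\sigma(S)$. If $\lambda<1$, the second gives $x(S)\ge b(S)+\Delta\ge\sigma(S)$.

So every dissatisfied coalition agrees outside $J$ with a member of $\mathcal M$, and these coalitions form an $O(n^2\mu)$ fraction. Each has dissatisfaction at most $\Delta+\lambda=O(n\Delta)$. By Lemma~\ref{lem:split}, $L(x)=O(n^3\mu\Delta)=O(n^4)\LADV$.
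\end{proof}

\section{Comparing Average and Worst-Case Dissatisfaction}\label{sec:ratio}
Let $\psi(a)$ be the probability that a standard normal variable lies in $[-a,a]$. When $2\theta+\tau\le1$, put
\[
j=\Big\lfloor\frac\gamma\tau\Big\rfloor\ge1,\qquad a=j\sqrt{\frac{\gamma}{j+1}}.
\]
Note that $\gamma/(2\sqrt\tau)\le a\le\sqrt{j\gamma}\le\gamma/\sqrt\tau$.

\begin{theorem}\label{thm:ratio}
If $2\theta+\tau>1$, then $\rho(\theta,\tau)=0$. If $2\theta+\tau\le1$, then
\[
\rho(\theta,\tau)=\Theta\Big(\min\Big\{1,\frac{1-2\theta}{\sqrt\tau}\Big\}\Big)
\]
with absolute constants. Moreover, $\rho(\theta,\tau)=(\frac12+o(1))\,\psi(a)$ as $\tau\to0$, uniformly over all $\theta$ with $2\theta+\tau\le1$. All upper bounds on $\rho$ are witnessed by influence games.
\end{theorem}

The proof uses the gain from dividing the grand coalition in two,
\[
\kappa(S)=\sigma(S)+\sigma(\bar S)-\sigma(V).
\]
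We write $\E\kappa$ for $\E\kappa(R)$. The theorem follows from three lemmas, which are proved in Appendix~\ref{app:ratio}.

\begin{lemma}\label{lem:alcv}
Every truncated submodular profit game satisfies $\ALCV\le\E\kappa$.
\end{lemma}

\begin{lemma}\label{lem:slab}
Let $2\theta+\tau\le1$, and consider a game in $\G(\theta,\tau)$ with $\E\kappa>0$. Put $W=\E[\kappa\one_\T]/\E\kappa$. Then $W\ge c\min\{1,\gamma/\sqrt\tau\}$ for an absolute constant $c>0$. As $\tau\to0$, we have $W\ge(1-o(1))\psi(a)$, uniformly in $\theta$ and in the game.
\end{lemma}

\begin{lemma}\label{lem:example}
Let $2\theta+\tau\le1$. Let $k$ be the largest integer below $(j+1)/\gamma$ with $k\equiv j+1\pmod2$, and let $U$ be a sum of $k$ independent uniform signs. Then influence games show that $\rho(\theta,\tau)\le\frac12\Pr[|U|<j]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
The case $2\theta+\tau>1$ is proved at the end of Appendix~\ref{app:value}. Let $2\theta+\tau\le1$. A split $S$ satisfies $dv(S,x)+dv(\bar S,x)\ge\kappa(S)$ for every allocation $x$. By Lemma~\ref{lem:alcv},
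\[
\LADV\ge\tfrac12\E[\kappa\one_\T]\ge\tfrac12W\cdot\ALCV.
\]
So Lemma~\ref{lem:slab} gives both lower bounds.

For the upper bounds we use Lemma~\ref{lem:example}. We have $k\ge(j+1)/\gamma-2$, and exactly $j$ integers in $(-j,j)$ have the parity of $U$. If $(j+1)/\gamma\ge4$, then $\Pr[|U|<j]\le j/\sqrt k\le\sqrt2\,a$. Otherwise $a>1/2$. In both cases $\rho=O(\min\{1,a\})$.

As $\tau\to0$, we have $(j+1)/\gamma>1/\tau\to\infty$, so $k\to\infty$ and $j/\sqrt k=(1+o(1))a$. The local de Moivre--Laplace theorem gives $\Pr[|U|<j]=(1+o(1))\psi(a)$ when $a$ is bounded. Both sides tend to $1$ when $a\to\infty$.
\end{proof}

\section{Conclusion and future work}
On $\G(\theta,\tau)$, average dissatisfaction is within a constant factor of worst-case dissatisfaction exactly when $2\theta+\tau\le1$. Unless NP=RP, the same inequality decides whether its value has an FPRAS. Allocations within a polynomial factor remain easy to find in a larger region, whose boundary is given by majority committees of odd size.

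Two questions remain. In the middle regime we do not know whether the factor $O(n^4)$ can be replaced by a constant. One may also average over coalitions that each player joins with a probability other than $1/2$. Complementation then no longer preserves the distribution, and the argument based on splits needs a replacement.

\appendix
\section{Appendix of Section \ref{sec:value}}\label{app:value}
For a graph $G$ with edge set $E$, let $Z=Z(G)$ be its number of independent sets, which is also its number of vertex covers. Let $e(U)$ be the number of edges inside a vertex set $U$. The first part of the next lemma is standard (see \cite{LV}).

\begin{lemma}\label{lem:count}
There are constants $\delta>0$ and $D$ such that it is NP-hard to estimate $\log_2Z$ within additive error $\delta N$ for $D$-regular graphs on $N$ vertices. For all $q,\zeta\in(0,1)$ there is an integer $A\ge1$ such that every such graph satisfies $\sum_Uq^{Ae(U)}\le2^{\zeta N}Z$.
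\end{lemma}
\begin{proof}
For some $\delta_0>0$, it is NP-hard to estimate the independence number $\alpha$ of a cubic graph on $N_0$ vertices within additive error $\delta_0N_0$ \cite{AK}. Replace each vertex by $r=\lceil2/\delta_0\rceil$ nonadjacent twins. The new graph is $3r$-regular and satisfies $r\alpha\le\log_2Z\le r\alpha+N_0$. So we may take $\delta=\delta_0/2$.

A set $U$ is determined by the edges inside it and by its isolated vertices, and the latter form an independent set. Hence $\sum_Uq^{Ae(U)}\le(1+q^A)^{DN/2}Z$, which gives the second claim for large $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valuehard}]
Choose rational numbers $\beta$ and $p$ with
\[
\max\{0,1-2\theta\}<\beta<\tau,\qquad\frac12<p<\min\Big\{1,\frac{\min\{\theta,1/2\}}{1-\beta}\Big\}.
\]
Put $q=(1-p)/p$ and $\zeta=\delta/3$, and take $A$ and a graph $G$ as in Lemma~\ref{lem:count}. Let $m=CN$, where $C$ is a large constant for which $t=pm$ and $B=\beta m/(1-\beta)$ are integers. The game has three kinds of players.
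\begin{itemize}
\item One \emph{major} player has $B$ private targets.
\item Each of $m$ \emph{minor} players has one private target.
\item Each vertex of $G$ is a player. Each edge of $G$ has $A$ targets, which are reached by its two endpoints.
\end{itemize}
The total number of targets is $T=B+m+A|E|$, and the threshold is $\eta=t+A|E|$. As $C\to\infty$, uniformly in $G$,
\[
\frac BT\to\beta,\qquad\frac\eta T\to p(1-\beta)<\min\Big\{\theta,\frac12\Big\},\qquad\frac{B+m-t}T\to1-p(1-\beta)>\frac12.
\]
So for large $C$ the game lies in $\G(\theta,\tau)$, and $B+m-t\ge\eta$. Also $n=\Theta(N)$ and $T=O(n)$.

Consider a coalition that avoids the major player, contains $d$ minor players, and misses the vertex set $U$. It is successful exactly when $d\ge t+Ae(U)$. If $d=t$ and $U$ is independent, it is a split. Put $P=2^{-n}\binom mtZ$. Then $\mu\ge P$ and $\Delta\ge1$, so Lemma~\ref{lem:split} gives $\LADV\ge P/(4n)$.

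Now pay everything to the major player. Since $\binom m{d+1}\le q\binom md$ for $d\ge t$,
\[
\LADV\le T\,2^{-n}\sum_U\ \sum_{d\ge t+Ae(U)}\binom md\le\frac{T}{1-q}\,2^{\zeta N}P.
\]
Choose $c$ with $cn\le\zeta N$. An approximation of $\LADV$ within $2^{cn}$ then determines $\log_2Z$ within $2\zeta N+O(\log N)$. This is at most $\delta N$ for large $N$.
\end{proof}

The same games show that $\rho(\theta,\tau)=0$ when $2\theta+\tau>1$. The split consisting of $t$ minor players and all vertices but one has $\kappa\ge1$, so $\ALCV\ge1/2$. On the other hand, $\LADV\le T\Pr[\mathrm{Bin}(m,1/2)\ge pm]=2^{-\Omega(n)}$.

\section{Appendix of Section \ref{sec:alloc}}\label{app:alloc}
\begin{proof}[Proof of Theorem~\ref{thm:allochard}]
Take $l$ from (\ref{eq:star}). Put $k=2l+1$, $p=(l+1)/k$ and $q=k/(k+1)$. Choose rational numbers $\theta_0$ and $w$ with
\[
\max\{l/k,\,p-\tau\}<\theta_0<\min\{\theta,p\},\qquad p-\theta_0<w<\min\{\tau,1/k\}.
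\]
Let $\zeta>0$ be small in terms of $l$ and $\delta$, and take $A$ and a large graph $G$ as in Lemma~\ref{lem:count}. Let $m=CN$, where $C$ is a large constant for which $B=wm/(1-kw)$ is an integer. The constants in terms written $O(N)$ do not depend on $C$.

\emph{The game.} There are $k$ major players $1,\dots,k$ with $B$ private targets each, and $m$ minor players with one private target each. For every set $H$ of $l+1$ major players with $1\notin H$, there is a copy $G_H$ of $G$ whose vertices are players. Each edge of $G_H$ has $A$ targets. They are reached by the two endpoints and by all major players outside $H$.

Let $N'=O(N)$ be the number of vertex players and $Y=O(N)$ the number of edge targets. The total number of targets is $T=kB+m+Y$, and we set $\eta=\theta_0T$. Since $B/T\to w$ as $C\to\infty$, the game lies in $\G(\theta,\tau)$ for large $C$.

Suppose that $S$ contains $d$ minor players and exactly the major players in $H$, where $|H|=l+1$. Then
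\begin{equation}\label{eq:majority}
\sigma(S)=(l+1)B+Y+d-Ae_H(S).
\end{equation}
Here $e_H(S)$ is the number of edges of $G_H$ with no endpoint in $S$, and $e_H(S)=0$ if $1\in H$. Put $t^*=pm-(1-p)Y$ and $t=\lceil t^*\rceil+1$. Then $t\le pm$ and $pT=(l+1)B+Y+t^*$.

\emph{The balance point.} For integers $0\le u\le N$, define
\[
P(u)=2^{N'}\binom m{t+lu},\qquad Q(u)=2^{N'-N}Z\binom m{t-(l+1)u}.
\]
Since $(1-p)/p=l/(l+1)$, for large $C$ the ratio $\binom m{d+1}/\binom md$ lies in $[1/3,q]$ when $|d-t|\le kN$. It is at most $q$ for all larger $d$. So $P$ decreases geometrically, $Q$ increases geometrically, and each step multiplies $P/Q$ by a number in $[3^{-k},q^k]$.

We have $q^k<1/2$ and $1\le P(0)/Q(0)\le2^N$. Hence there is a least $u^*$ with $P(u^*)\le Q(u^*)$. The number $M=Q(u^*)$ satisfies $\binom mt\le M\le3^kP(u^*)$.

\emph{An upper bound on $\LADV$.} Pay $T/k+2lu^*$ to player $1$, pay $T/k-u^*$ to each other major player, and pay nothing to the rest. A set $H$ of $l+1$ major players receives $pT+lu^*$ if $1\in H$, and $pT-(l+1)u^*$ otherwise. By (\ref{eq:majority}), a dissatisfied coalition with major players $H$ must have
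\[
d\ge t-1+lu^*\quad\text{if }1\in H,\qquad d\ge t-1-(l+1)u^*+Ae_H(S)\quad\text{if }1\notin H.
\]
Summing geometric series and using Lemma~\ref{lem:count}, we find $O(2^{\zeta N}M)$ such coalitions.

A coalition with at least $l+2$ major players is dissatisfied only if $d\ge(l+2)m/k-O(N)$. A coalition with at most $l$ major players is successful only if $d\ge p'm-O(N)$, where $p'$ is defined by $lw+p'(1-kw)=\theta_0$. Since $lw+p(1-kw)=p-w<\theta_0$, we have $p'>p$. So both kinds need $d\ge t+\xi m-O(N)$ for a constant $\xi>0$ independent of $C$. Their number is at most $2^{O(N)}q^{\xi m}\binom mt$, which is at most $M$ for large $C$. Each dissatisfaction is at most $T=O(n)$, so
\begin{equation}\label{eq:opt}
2^n\LADV=O(n\,2^{\zeta N}M).
\end{equation}

\emph{A constraint on every allocation.} Fix an allocation $x$ and an integer $0\le u\le N$. Draw a coalition $S$ as follows. Choose a uniform set $H$ of $l+1$ major players. If $1\in H$, add a uniform set of $t+lu$ minor players. If $1\notin H$, add a uniform set of $t-(l+1)u$ minor players and a uniform vertex cover of $G_H$. From every other copy of $G$, add a uniform set of vertices. For large $C$ all these coalitions are successful, since $\sigma(S)/T\to p>\theta_0$.

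A major player lies in $S$ with probability $p$. The expected number of minor players is $t$, so each lies in $S$ with probability $t/m\le p$. A vertex player lies in $S$ with probability at most $\frac12+\frac12\binom k{l+1}^{-1}\le\frac12+\frac1{2k}=p$. Hence $\E x(S)\le pT$, and (\ref{eq:majority}) gives
\[
\E[\sigma(S)-x(S)]\ge t-t^*\ge1.
\]
Let $\phi_1(u)$ and $\phi_0(u)$ be the conditional means of $\sigma(S)-x(S)$ given $1\in H$ and given $1\notin H$. At least one of them is at least $1$. The two conditional distributions are uniform on at least $P(u)$ and at least $Q(u)$ coalitions, respectively. Therefore
\begin{equation}\label{eq:either}
2^nL(x)\ge P(u)\ \text{ if }\phi_1(u)\ge1,\qquad2^nL(x)\ge Q(u)\ \text{ if }\phi_1(u)<1.
\end{equation}

\emph{Decoding.} Choose $c$ with $cn\le\zeta N$, and suppose that $L(x)\le2^{cn}\LADV$. Given $1\in H$, the value $\sigma(S)$ is constant and the inclusion probabilities of all players are explicit. So $\phi_1(u)$ can be computed from $x$ in polynomial time. Let $\hat u$ be the least $u$ with $\phi_1(u)\ge1$, or $N$ if there is none.

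If $\hat u<u^*$, apply (\ref{eq:either}) at $\hat u$. If $\hat u>u^*$, apply it at $\hat u-1$. In both cases
\[
2^nL(x)\ge3^{-k}q^{\,1-|\hat u-u^*|}M.
\]
With (\ref{eq:opt}), this gives $|\hat u-u^*|\le C_l\zeta N+O(\log N)$, where $C_l$ depends only on $l$. The same bound, with a larger $C_l$, holds for $|\log_2(P(\hat u)/Q(\hat u))|$. But $P(\hat u)/Q(\hat u)$ is a known number divided by $Z$. For small $\zeta$ we thus obtain $\log_2Z$ within $\delta N$, which is NP-hard by Lemma~\ref{lem:count}.
\end{proof}

\section{Appendix of Section \ref{sec:ratio}}\label{app:ratio}
The next proof adapts the local optimality argument of \cite{FMV} to the multilinear extension.

\begin{proof}[Proof of Lemma~\ref{lem:alcv}]
Let $F$ be the multilinear extension of $\sigma$. It is concave along every line with a nonnegative direction \cite{CCPV}. The function $g(t)=F(t\one)-t$ is therefore concave on $[0,1]$, with $g(0)=g(1)=0$ and $2g(1/2)=\E\kappa$. Choose a maximizer $t\in(0,1)$, and put $x=\nabla F(t\one)$. Then $x\ge0$ and $x(V)=1+g'(t)=1$. For every $S$, concavity gives
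\begin{gather*}
(1-t)\sigma(S)+t\le F(t\one+(1-t)\one_S)\le F(t\one)+(1-t)x(S),\\
t\sigma(S)\le F(t\one_S)\le F(t\one)-t\,x(\bar S).
\end{gather*}
Hence $\sigma(S)-x(S)\le g(t)/\max\{t,1-t\}$. This is at most $2g(1/2)$ by the concavity of $g$.
\end{proof}

For Lemma~\ref{lem:slab} we must show that conditioning on $\T$ does not destroy the mean of $\kappa$. The function $\kappa$ is nonnegative, submodular and invariant under complementation. So $\kappa(A\cap A')\le\kappa(A)+\kappa(A')$, and
\[
\kappa(A\triangle A')\le\kappa(A\setminus A')+\kappa(A'\setminus A)=\kappa(A\cap\bar A')+\kappa(A\cup\bar A')\le\kappa(A)+\kappa(A').
\]
Put $K=\max_S\kappa(S)$. Averaging $\kappa(S)\le\kappa(R)+\kappa(R\triangle S)$ gives $K\le2\E\kappa$.

In the next two lemmas the hypotheses of Lemma~\ref{lem:slab} are in force, and $v=\|b\|_2$. Note that $v\le\sqrt\tau$.

\begin{lemma}\label{lem:double}
$W\ge\alpha^4/128$, where $\alpha=\gamma/(28(\gamma+v))$.
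\end{lemma}
\begin{proof}
Fix two players $i,i'$. Given that $R$ separates them, they contribute $\pm|b_i-b_{i'}|$ to $X(R)$. By Lemma~\ref{lem:ball}, the probability that $R$ lies in $\T$ and separates them is at least $\alpha$.

Write $\B_s=\{S:\kappa(S)\le s\}$. Let $d$ be the least integer with $2^{-d}\le\alpha/2$, and put $r=K/5^d$. We claim that $\Pr[R\in\T\setminus\B_r]\ge\alpha/2$. This is clear if some pair of players is separated by no member of $\B_r$.

Otherwise let $r\le s\le K/5$. The family $\B_{2s}$ separates all pairs, is closed under complements, and is not all of $2^V$. So it is not closed under intersections, and some set $A$ has $2s<\kappa(A)\le4s$. The families $\B_s$ and $\{S\triangle A:S\in\B_s\}$ are disjoint and both lie in $\B_{5s}$. Hence $|\B_{5s}|\ge2|\B_s|$. Applying this $d$ times gives $\Pr[R\in\B_r]\le2^{-d}\le\alpha/2$, which proves the claim.

Since $5^d\le8^d<(4/\alpha)^3$, we obtain $\E[\kappa\one_\T]\ge\alpha r/2\ge\alpha^4K/128$.
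\end{proof}

Feldman and Vondr\'ak \cite[Theorem 1.1]{FV} prove the following. For every $\varepsilon\in(0,1/2)$, every submodular function with values in $[0,1]$ is within $L_2$-distance $\varepsilon$, under the uniform distribution, of a function of $O(\varepsilon^{-2}\log(1/\varepsilon))$ coordinates.

\begin{lemma}\label{lem:junta}
For every $\varepsilon\in(0,1/2)$ there is a set $J$ of $O(\varepsilon^{-2}\log(1/\varepsilon))$ players with the following property. If $p>0$ and the inequality $\Pr[R\in\T\mid R\cap J]\ge p$ holds with probability at least $1-\beta$, then $W\ge p(1-2\beta)-2\varepsilon\sqrt p$.
\end{lemma}
\begin{proof}
Apply the theorem above to $\kappa/K$ to obtain $J$. Put $h=\E[\kappa\mid R\cap J]$. Then $\|\kappa-h\|_2\le\varepsilon K$, $0\le h\le K$ and $\E h=\E\kappa$.

Let $\omega=p\,\one_\T/\Pr[R\in\T\mid R\cap J]$ where the denominator is at least $p$, and let $\omega=0$ elsewhere. Then $0\le\omega\le\one_\T$ and $\E\omega^2\le p$. By the Cauchy--Schwarz inequality,
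\[
\E[\kappa\one_\T]\ge\E[h\omega]-\varepsilon K\sqrt p\ge p(\E\kappa-\beta K)-\varepsilon K\sqrt p.
\]
Now use $K\le2\E\kappa$.
\end{proof}

The last ingredient is a sharp form of Lemma~\ref{lem:ball}.

\begin{lemma}\label{lem:local}
Consider a sequence of sums $X=\sum_{i\le n}\epsilon_ib_i$ with $0\le b_i\le\gamma/j$ and $\sum_ib_i\le1$. All parameters, including the integer $j\ge1$, may vary along the sequence. Put $v=\|b\|_2$ and $a=j\sqrt{\gamma/(j+1)}$. If $v/\gamma\to\infty$, then for all shifts $y=o(v)$,
\[
\Pr[|y+X|\le\gamma]\ge(1-o(1))\sqrt{2/\pi}\,\max\Big\{\frac\gamma{2v},\,a\Big\}.
\]
\end{lemma}
\begin{proof}
Fix a large integer $\ell$. It suffices to prove the bound with an extra factor $1-O(1/\ell)$. All constants in $O(\cdot)$ are absolute.

Cut $(\gamma/\ell,\gamma]$ into intervals of length $\gamma/\ell^2$. Condition on the signs of the weights in those intervals that contain fewer than $M=\ell^6$ weights. There are at most $\ell^8$ such weights, so this changes $y$ and $v$ by $o(v)$. We may therefore assume that there are none. Let $w$ be the largest weight. For fixed $r/\gamma$, the Berry--Esseen theorem gives
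\begin{equation}\label{eq:be}
\Pr[|y+X|\le r]\ge\big((1-o(1))\sqrt{2/\pi}\,r-O(w)\big)/v.
\end{equation}
If $w\le\gamma/\ell$, take $r=\gamma$. Since $v^2\le\gamma/j$, we have $\gamma/v\ge\sqrt{j\gamma}\ge a$, and we are done.

Otherwise there is a set $B$ of $M$ indices whose weights lie in $[(1-1/\ell)w,w]$. The cube $\{\pm1\}^B$ can be partitioned into $\binom M{\lfloor M/2\rfloor}\le2^M/\sqrt M$ chains, along each of which one sign at a time changes from $-1$ to $+1$ \cite{BTK}. Fixing the other signs in all possible ways gives a partition of $\{\pm1\}^n$ into chains. Along each chain, $y+X$ increases in steps between $2(1-1/\ell)w$ and $2w$.

Let $I=[-\ell\gamma,\ell\gamma]$. A chain has at most $(1+O(1/\ell))\ell\gamma/w$ points with $y+X\in I$. By (\ref{eq:be}) with $r=\ell\gamma$, the number of chains that meet $I$ is at least
\[
(1-O(1/\ell)-o(1))\sqrt{2/\pi}\cdot2^nw/v.
\]
For any fixed signs on $B$, the Berry--Esseen theorem shows that the other signs put $y+X$ in $I$ with probability $O(\ell\gamma/v)$. So the number of chains with an endpoint in $I$ is
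\[
O\big(2^nM^{-1/2}\ell\gamma/v\big)=O\big(2^nw/(\ell v)\big).
\]
Every other chain that meets $I$ starts below $I$ and ends above it. Its steps are at most $2w$, so it has at least $j'=\lfloor\gamma/w\rfloor\ge j$ points in $[-\gamma,\gamma]$. Therefore
\[
\Pr[|y+X|\le\gamma]\ge(1-O(1/\ell)-o(1))\sqrt{2/\pi}\cdot j'w/v.
\]
Finally, $j'w\ge\gamma/2$. Also $v^2\le w\sum_ib_i\le w$, so $j'w/v\ge j'\sqrt w\ge j'\sqrt{\gamma/(j'+1)}\ge a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slab}]
If either claim failed, it would fail along a sequence of games, with $\theta$ and $\tau$ allowed to vary. After passing to a subsequence, one of the following cases applies.

\emph{Case 1: $v/\gamma\to\infty$.} Take $J$ from Lemma~\ref{lem:junta} with $\varepsilon=(\gamma/v)^{3/4}$. Then
\[
\sum_{i\in J}b_i^2\le|J|\gamma^2=O\big((v/\gamma)^{3/2}\log(v/\gamma)\big)\gamma^2=o(v^2).
\]
By Chebyshev's inequality, the players in $J$ contribute $o(v)$ to $X(R)$ with probability $1-o(1)$. Apply Lemma~\ref{lem:local} to the other players. It shows that Lemma~\ref{lem:junta} applies with $\beta=o(1)$ and
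\[
p=(1-o(1))\sqrt{2/\pi}\,\max\{\gamma/(2v),a\}.
\]
Since $\varepsilon^2=o(p)$, we get $W\ge(1-o(1))p$. This gives both claims, because $v\le\sqrt\tau$ and $\psi(a)\le\sqrt{2/\pi}\,a$.

\emph{Case 2: $v/\gamma$ is bounded.} By Lemma~\ref{lem:double}, $W$ is bounded away from zero. This gives the first claim. It also gives the second if $a\to0$.

\emph{Case 3: $\tau\to0$ and $a\to a_0\in(0,\infty]$.} Take $J$ from Lemma~\ref{lem:junta} with $\varepsilon=\tau^{1/4}$. Then $\sum_{i\in J}b_i^2\le|J|\tau^2=o(\tau)$. So the players in $J$ contribute $o(\sqrt\tau)$ to $X(R)$ with probability $1-o(1)$.

The contribution of the other players, divided by $\sqrt\tau$, has variance at most $1$ and terms of size at most $\sqrt\tau$. Along a subsequence it converges in distribution to a centered normal variable of variance at most $1$, possibly degenerate. Since $\gamma/\sqrt\tau\ge a$, Lemma~\ref{lem:junta} applies with $\beta=o(1)$ and $p=\psi(a)-o(1)$. This gives the second claim.
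\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:example}]
Choose a rational $w$ with $\gamma/(j+1)<w<\tau$ and $kw<1$. Choose a rational $\lambda>0$ so small that
\[
\alpha:=1-kw-\lambda>0,\qquad\gamma+\lambda/2<(j+1)w,\qquad k\Big(w+\frac\lambda{2j}\Big)\le1.
\]
There are $k$ major players, each with a private audience of mass $w$. There are also $m$ pairs of minor players. Each minor player has a private audience of mass $\alpha/(2m)$, and each pair has a common audience of mass $\lambda/m$. Set $\eta=\theta$. After clearing denominators this is an influence game, and it lies in $\G(\theta,\tau)$ for large $m$.

Divide the major players as evenly as possible, and separate every pair. Each side has value at least $(1-w)/2\ge\theta$, and the two values sum to $1+\lambda$. Hence $\ALCV\ge\lambda/2$.

Let $x$ pay $w+\lambda/(2j)$ to each major player and divide the rest equally among the minor players. Let $U$ be the sum of the signs of the major players in $R$. Given $U$, as $m\to\infty$ we have, in probability,
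\[
\sigma(R)\to\frac12+\frac{wU}2+\frac\lambda4,\qquad\sigma(R)-x(R)\to\frac\lambda4\Big(1-\frac Uj\Big).
\]
By parity, $|U|\ne j$. If $U\le-j-1$, the first limit is below $\theta$. If $U\ge j+1$, the second limit is negative. In both cases the dissatisfaction tends to zero. By bounded convergence and the symmetry of $U$,
\[
\limsup_{m\to\infty}L(x)\le\frac\lambda4\,\E\Big[\Big(1-\frac Uj\Big)\one_{|U|<j}\Big]=\frac\lambda4\Pr[|U|<j].
\]
Dividing by $\lambda/2$ proves the lemma.
\end{proof}

\end{document}
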